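# Random Exploration, Learning Without Coverage, and Minimax Sample Complexity in Wasserstein Regular MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a Markov decision process with a Wasserstein contractive kernel can be controlled after observing one trajectory driven by random actions. No irreducibility, minorization, or coverage of the state space is assumed. Let $d$ be the dimension, $\alpha<1$ the contraction coefficient, and $1/A$ the smallest action probability. Under the average-cost criterion, $N$ transitions yield a stationary policy whose loss from every initial state is $O(N^{-1/(d+2+\theta)})$, where $\theta=\log A/\log(1/\alpha)$. This rate is minimax optimal up to a factor $\log N$. Under the discounted-cost criterion with discount factor $\beta$, started from the stationary law of the data, there is a phase transition at $A\beta^{d+2}=1$. The minimax rate is $N^{-1/(d+2)}$ below this threshold and an explicit slower power of $N$ above it. On both sides, the bounds match up to constants.

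## 1. Introduction

This paper asks what can be learned about a controlled system by applying random actions to it. Zhou, Song, and Yüksel [1] estimate a quantized model of a Wasserstein regular MDP from one such trajectory. Their bounds depend on the probability of the least visited bin, which the experimenter neither knows nor controls, and which may be zero.

In [1], Wasserstein regularity serves to control the quantization error. We show that a contraction also makes coverage assumptions unnecessary. Random actions imitate any policy for $k$ steps with probability at least $A^{-k}$, and whatever happened before those steps affects the state only to order $\alpha^k$. Reaching the states of an optimal policy to precision $\epsilon$ therefore costs a factor $\epsilon^{-\theta}$. We determine how this factor combines with the statistical cost of learning.

### 1.1. Preliminaries on Markov Decision Processes

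Consider an MDP $(\mathbb X,\mathbb U,\mathcal T,c)$ with a compact metric state space $(\mathbb X,d_{\mathbb X})$ and a finite action set, $|\mathbb U|\ge2$. An admissible policy draws $U_t$ from a law depending on $H_t=(X_0,U_0,\dots,X_t)$. For $\beta\in(0,1)$, let
$$
J_\beta(\gamma)(x)=\mathbb E^\gamma_x\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad
J_\infty(\gamma)(x)=\limsup_{n\to\infty}\frac1n\,\mathbb E^\gamma_x\sum_{t<n}c(X_t,U_t),
$$
and let $J^*_\beta,J^*_\infty$ be the infima over admissible policies. We write $\mu(f)=\int f\,d\mu$ and $\mathcal T_uf(x)=\int f(y)\,\mathcal T(dy|x,u)$. The Wasserstein-1 distance is denoted by $\mathcal W_1$.

### 1.2. Problem Statement, Organization, and Contributions

Both $c$ and $\mathcal T$ are unknown. The learner observes one trajectory $(X_n,U_n,C_n,X_{n+1})_{0\le n<N}$, where $N\ge2$ and $C_n=c(X_n,U_n)$, and returns a stationary policy. As in [1], the main case is that of i.i.d. actions with a law $\phi$ of full support. We then put $A=1/\min_u\phi(u)$ and let $\pi$ be the invariant law of the state. The *robustness errors* of a policy are
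$$
\mathcal L_\beta(\gamma)=\pi\big(J_\beta(\gamma)-J^*_\beta\big),\qquad
\mathcal L_\infty(\gamma)=\|J_\infty(\gamma)-J^*_\infty\|_\infty .
$$
The first is the loss of a controller that takes over from the exploration in steady state. Without coverage, the discounted loss cannot be small from every initial state: if all transitions lead to one point, the costs elsewhere are never observed.

Throughout, we use the notation
$$
p=d+2,\qquad \theta=\frac{\log A}{\log(1/\alpha)},\qquad
r_\beta=\min\Big\{\frac1p,\ \frac{\log(1/(\alpha\beta))}{\log A+p\log(1/\alpha)}\Big\}.
$$
Note that $r_\beta<1/p$ exactly when $A\beta^p>1$.

***Organization of the paper.*** Section 2 bounds the robustness errors by Bellman residuals measured under the exploration law. Section 3 gives a learning algorithm and its rates. Section 4 proves the lower bounds.

***Contributions.***

(i) For the discounted cost on $[0,1]^d$, the minimax value of $\mathbb E\mathcal L_\beta$ is of exact order $N^{-r_\beta}$ whenever $A\beta^{p}\neq1$ (Theorems 3.1 and 4.1). At the threshold, our bounds differ by a factor $\log N$.

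(ii) For the average cost, the minimax value of $\mathbb E\mathcal L_\infty$ lies between constant multiples of $N^{-1/(p+\theta)}/\log N$ and $N^{-1/(p+\theta)}$ (Theorems 3.2 and 4.1). The upper bound also covers history-dependent exploration, such as $\varepsilon$-greedy rules.

(iii) In the worst case, neither stationary state-dependent exploration nor open-loop input design improves on the average-cost exponent of uniform random actions (Corollary 4.1).

(iv) When the state space is uniformly covered, the same algorithm needs $O(\epsilon^{-(2d+2)})$ samples for average-cost accuracy $\epsilon$ (Corollary 3.1). The corresponding bound in [1] is $O(\epsilon^{-4d}\log(1/\epsilon))$ and requires further assumptions.

### 1.3. Literature Review

***Learning from one trajectory.*** Theorems 3.1 and 3.2 of [1] assume irreducibility, a Hoeffding inequality for the chain, and positive mass in every bin. The average-cost theorem also requires minorization and depends on the smallest positive quantized transition probability. With a simulator, [1, Theorem 3.3] gives the discounted rate $(\log N/N)^{1/p}$. Thus $A\beta^p=1$ is the point beyond which a random trajectory can no longer attain that exponent.

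Other analyses use covering times [2] or concentrability coefficients [3, 4]. For random actions, the immediate bound $A^t$ on the $t$-step density ratio is summable against $\beta^t$ only if $A\beta<1$. Haußmann, Çelikok, and Kandemir [5] analyze fitted Q-iteration with continuous actions and adaptive data in terms of a smoothed notion of coverage. Our main bounds involve no state coverage coefficient.

***The price of passive data.*** Conditions under which undirected exploration succeeds are studied in [6, 7]. Two works are closest to ours. For finite MDPs, Xiao et al. [8] show that passive data collection needs a number of samples exponential in the minimum of the horizon and the number of states. They also show that no finite number suffices for the average cost. Hu and Wager [9] evaluate a *given* policy in a partially observed model that contracts in total variation under both the target and the exploration policy. By balancing importance weights against mixing, they obtain the analogue of the rate $N^{-1/(2+\theta)}$.

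Lemma 2.1 below is a Wasserstein version of that balance, valid for all policies at once. Here the closed loop need not mix, since feedback can destroy the contraction. A different phase transition, for estimating the optimal value at one state with a simulator, appears in [10]. To our knowledge, the rates in (i) and (ii) are new.

***Techniques.*** Refining a cell of diameter $\delta$ after $\delta^{-2}$ visits is standard in adaptive discretization [11]. Fitted value iteration with a sup-norm nonexpansive fit goes back to Gordon [12]. Local adaptivity of Lipschitz least squares under covariate shift is studied, in dimension one, in [13]. Our lower bound adapts the combination lock [8, 14] to contractive dynamics and uses Assouad's method [15].

### 1.4. Regularity Conditions

The following assumptions hold throughout Sections 2 and 3.

**Assumption 1.1 (State space).** There are $d>0$, $K\ge1$, and Borel partitions $\mathcal P_0=\{\mathbb X\},\mathcal P_1,\dots$ with $|\mathcal P_j|\le K2^{jd}$. Each cell of $\mathcal P_j$ has diameter at most $2^{-j}$ and is a union of at most $K$ cells of $\mathcal P_{j+1}$.

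Dyadic cubes provide such partitions for every compact subset of $([0,1]^d,\|\cdot\|_\infty)$.

**Assumption 1.2 (Model).** For each $u$, the function $c(\cdot,u)$ is $1$-Lipschitz with values in $[0,1]$. For some $\alpha\in(0,1)$,
$$
\mathcal W_1\big(\mathcal T(\cdot|x,u),\mathcal T(\cdot|x',u)\big)\le\alpha\,d_{\mathbb X}(x,x')\quad\text{for all }x,x',u .
$$

This is a normalized form of [1, Assumption 2.2]. It implies $\|\mathcal T_uf\|_{\rm Lip}\le\alpha\|f\|_{\rm Lip}$. The kernel $\mathcal T_\phi=\sum_u\phi(u)\mathcal T_u$ is also an $\alpha$-contraction for $\mathcal W_1$, so $\pi$ exists and is unique.

**Assumption 1.3 (Exploration).** The initial law is arbitrary. After every history, the exploration policy gives each action probability at least $1/A$.

In particular, $A\ge|\mathbb U|\ge2$. Statements involving $\pi$ refer to i.i.d. exploration.

## 2. Robustness to Bellman Residuals

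This section contains the analytic part of the argument. Subsection 2.1 compares arbitrary policies with the exploration, and Subsection 2.2 derives bounds on the robustness errors.

### 2.1. Coverage From Contraction

Define $\mathcal Mf=\max_u\mathcal T_uf$. This operator is monotone and commutes with the addition of constants. By induction, $\mathbb E_x^\gamma f(X_t)\le\mathcal M^tf(x)$ for every admissible $\gamma$.

**Lemma 2.1.** *Let $f\ge0$ be Lipschitz and let $k\ge0$.*

**(a).** *If $\mu$ is the law of $X_k$ under any initial law and any policy satisfying Assumption 1.3, then*
$$\|\mathcal M^kf\|_\infty\le A^k\mu(f)+\alpha^k\|f\|_{\rm Lip}.$$

**(b).** *Under i.i.d. exploration, $\pi(\mathcal M^kf)\le A^k\pi(f)$.*

*Proof.* For any bounded measurable $h\ge0$, Assumption 1.3 gives $\mathbb E[h(X_{t+1})|H_t]\ge A^{-1}\mathcal Mh(X_t)$. Iterating yields $\mathbb E\,\mathcal M^kf(X_0)\le A^k\,\mathbb Ef(X_k)$. Taking $X_0\sim\pi$ proves (b).

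A maximum of functions with a common Lipschitz constant has that constant, so $\|\mathcal M^kf\|_{\rm Lip}\le\alpha^k\|f\|_{\rm Lip}$. Since $\mathbb X$ has diameter at most one, $\|\mathcal M^kf\|_\infty\le\mathbb E\,\mathcal M^kf(X_0)+\alpha^k\|f\|_{\rm Lip}$. This proves (a). ∎

### 2.2. Bounds on Robustness Errors

Let $Q:\mathbb X\times\mathbb U\to\mathbb R$ be continuous. Put $V=\min_uQ(\cdot,u)$, and let $\gamma_Q$ select the first minimizing action.

**Theorem 2.1 (Discounted cost).** *Let $R$ be Lipschitz with $|c(\cdot,u)+\beta\mathcal T_uV-Q(\cdot,u)|\le R$ for all $u$. Given $k\ge0$ and $\epsilon_0,\dots,\epsilon_k\ge0$, put $\Gamma_t=\epsilon_t+A^t\pi((R-\epsilon_t)_+)$. Then*
$$
\mathcal L_\beta(\gamma_Q)\le2\sum_{t<k}\beta^t\Gamma_t+\frac{2\beta^k}{1-\beta}\big(\Gamma_k+\alpha^k\|R\|_{\rm Lip}\big).
$$

*Proof.* We have
$$
\begin{aligned}
c(x,u)&\ge V(x)-\beta\mathcal T_uV(x)-R(x)&&\text{for every }u,\\
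c(x,u)&\le V(x)-\beta\mathcal T_uV(x)+R(x)&&\text{for }u=\gamma_Q(x).
\end{aligned}\tag{2.1}
$$
Take the expected discounted sum of the first inequality along an arbitrary policy, and of the second along $\gamma_Q$. The terms in $V$ telescope, giving
$$0\le J_\beta(\gamma_Q)-J_\beta^*\le2\sum_{t\ge0}\beta^t\mathcal M^tR.$$
For $t<k$, use $R\le\epsilon_t+(R-\epsilon_t)_+$ and Lemma 2.1(b) to get $\pi(\mathcal M^tR)\le\Gamma_t$. For $t\ge k$, Lemma 2.1(a) with $\mu=\pi$ gives $\|\mathcal M^tR\|_\infty\le\|\mathcal M^kR\|_\infty\le\Gamma_k+\alpha^k\|R\|_{\rm Lip}$. ∎

**Theorem 2.2 (Average cost).** *Let $g\in\mathbb R$, and let $R$ be Lipschitz with $|c(\cdot,u)+\mathcal T_uV-g-Q(\cdot,u)|\le R$ for all $u$. For $k,\mu$ as in Lemma 2.1(a) and $\epsilon\ge0$,*
$$
\mathcal L_\infty(\gamma_Q)\le2\Big(\epsilon+A^k\mu\big((R-\epsilon)_+\big)+\alpha^k\|R\|_{\rm Lip}\Big).
$$

*Proof.* The inequalities (2.1) hold with $\beta=1$ and with $c-g$ in place of $c$. Averaging them over time gives $J_\infty^*\ge g-\|\mathcal M^kR\|_\infty$ and $J_\infty(\gamma_Q)\le g+\|\mathcal M^kR\|_\infty$. Now apply Lemma 2.1(a) to $(R-\epsilon)_+$. ∎

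## 3. Application to Learning From a Single Trajectory

To use Section 2, we need an estimate whose residual is Lipschitz and has small tails under the exploration law, at every threshold $\epsilon$. We construct one by averaging at several scales and projecting onto Lipschitz functions.

The algorithm uses only the partitions, the discount factor, and a number $L\ge1/(1-\alpha)$. In this section and the appendix, $C$ denotes constants depending only on $\alpha,L,A,d,K$, unless stated otherwise.

### 3.1. Multiscale Quantization and Lipschitz Projection

Fix a point $y_B$ in each cell $B$. A *bucket* is a triple $b=(j,B,u)$ with $B\in\mathcal P_j$ and $u\in\mathbb U$. It has level $j$, capacity $w_b=4^j$, representative $y_b=y_B$, and action $u_b=u$.

**Algorithm 1** (with discount factor $\beta<1$).

1. For $n=0,\dots,N-1$, place transition $n$ in the bucket $(j,B,U_n)$ of lowest level such that $X_n\in B$ and the bucket is not yet full. Write $n\in b$ for this assignment. Let $\mathcal B$ be the final set of full buckets.
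2. If some action was never used, return $\hat Q=0$. Otherwise, for $q\in\mathbb R^{\mathcal B}$, define
$$
Q_q(x,u)=\min_{b\in\mathcal B:\,u_b=u}\{q_b+L\,d_{\mathbb X}(x,y_b)\},\qquad
Y_b(q)=\frac1{w_b}\sum_{n\in b}\Big(C_n+\beta\min_uQ_q(X_{n+1},u)\Big).
$$
3. Let $\Pi$ be the projection, in the norm $\|q\|_w^2=\sum_bw_bq_b^2$, onto the closed convex set
$$\mathcal K=\{q:\ |q_b-q_{b'}|\le L\,d_{\mathbb X}(y_b,y_{b'})\text{ whenever }u_b=u_{b'}\}.$$
Solve $\hat q=\Pi Y(\hat q)$ and return $\hat Q=Q_{\hat q}$.

We write $\hat\gamma_{N,\beta}=\gamma_{\hat Q}$. For the average cost, we use $\hat\gamma_{N,\infty}=\hat\gamma_{N,1-1/N}$.

The next lemma is an instance of a classical property of projections onto lattices (cf. [16]).

**Lemma 3.1.** *For $Y,Y'\in\mathbb R^{\mathcal B}$ and $a\ge0$,*
$$\|(|\Pi Y-\Pi Y'|-a)_+\|_w\le\|(|Y-Y'|-a)_+\|_w .$$
*In particular, $\Pi$ is nonexpansive in the supremum norm.*

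*Proof.* Put $q=\Pi Y$, $q'=\Pi Y'$, and $D=(q-q'-a)_+$. Both $q-D=q\wedge(q'+a)$ and $q'+D=q'\vee(q-a)$ belong to $\mathcal K$. The variational inequalities for the two projections give $\langle q-Y,D\rangle_w\le0$ and $\langle Y'-q',D\rangle_w\le0$. Hence
$$
\|D\|_w^2=\langle q-q'-a,D\rangle_w\le\langle Y-Y'-a,D\rangle_w\le\|(Y-Y'-a)_+\|_w\|D\|_w .
$$
Thus $\|D\|_w^2\le\|(Y-Y'-a)_+\|_w^2$. Exchange $Y$ and $Y'$ and add. For the last claim, take $a=\|Y-Y'\|_\infty$. ∎

Consequently, $q\mapsto\Pi Y(q)$ is a $\beta$-contraction in the supremum norm. Its fixed point is unique, and each step of the fixed-point iteration is a convex quadratic program.

Define
$$
\hat V=\min_u\hat Q(\cdot,u),\quad F(\cdot,u)=c(\cdot,u)+\beta\mathcal T_u\hat V,\quad \Delta=F-\hat Q,\quad \hat R=\max_u|\Delta(\cdot,u)|.
$$
The functions $\hat Q(\cdot,u)$ and $\hat V$ are $L$-Lipschitz. So is $F(\cdot,u)$, because $1+\alpha L\le L$. With $v_0=\min\hat V$, the function $\hat V-v_0$ belongs to
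$$\mathcal H=\{h:\mathbb X\to[0,L]:\ \|h\|_{\rm Lip}\le L\}.$$
Both $F$ and $Y(\hat q)$ take values in $[\beta v_0,\beta v_0+1+L]$. The same holds for $\hat q$, since $\Pi$ is nonexpansive and fixes constants. Thus $\hat Q$ takes values in $[\beta v_0,\beta v_0+1+2L]$. Uniformly in $\beta$, and also when $\hat Q=0$, we obtain
$$\|\hat R\|_\infty\le3L,\qquad\|\hat R\|_{\rm Lip}\le2L.\tag{3.1}$$

### 3.2. Tails of the Bellman Residual

For any bucket $b$ and $h\in\mathcal H$, let $S_b(h)=\sum_{n\in b}\big(h(X_{n+1})-\mathcal T_{U_n}h(X_n)\big)$. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Let $J\ge0$ be an integer and $\delta=2^{-J}$. There is a deterministic finite $3L\delta$-net $\mathcal H_J\subset\mathcal H$, for the supremum norm, such that*
$$
\mathbb E\max_{h\in\mathcal H_J}\sum_bw_b\Big(\frac{|S_b(h)|}{w_b}-L\delta\Big)_+^2\le C\delta^{-d}.
$$

Fix an integer lag $0\le s<N$. For $n\ge s$, let $\mu_n$ be the conditional law of $X_n$ given $H_{n-s}$, obtained by running the exploration for $s$ steps from that history. Below, this random measure is integrated pathwise against functions that depend on the entire sample.

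**Lemma 3.3.** *For all $\beta\in(0,1)$ and $\epsilon\in(0,1]$,*
$$
\mathbb E\sum_{n=s}^{N-1}\mu_n\big((\hat R-\epsilon)_+\big)\le C(1+s\epsilon)\,\epsilon^{-(d+1)} .
$$

*Proof.* Fix $J\ge0$ and $\delta=2^{-J}$. Let $\Omega_0$ be the event that every action is used.

*Step 1: the residual at full buckets.* Work on $\Omega_0$, and put $F_b=F(y_b,u_b)$. Choose $h\in\mathcal H_J$ within $3L\delta$ of $\hat V-v_0$. For a full bucket of level $j$, the Lipschitz property of $F$ gives
$$|Y_b(\hat q)-F_b|\le L2^{-j}+6L\delta+|S_b(h)|/w_b .$$
Therefore
$$
\big(|Y_b(\hat q)-F_b|-8L\delta\big)_+\le L2^{-j}\mathbf 1\{j<J\}+\big(|S_b(h)|/w_b-L\delta\big)_+ .
$$
The squared $w$-norm of the first term on the right is at most $L^2|\mathbb U|\sum_{j<J}|\mathcal P_j|\le C\delta^{-d}$. Moreover, $(F_b)_b\in\mathcal K$, and $\hat Q(y_b,u_b)=\hat q_b$ because $\hat q\in\mathcal K$. Lemmas 3.1 and 3.2 now give
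$$
\mathbb E[\Xi\,\mathbf 1_{\Omega_0}]\le C\delta^{-d},\qquad\text{where}\quad\Xi=\sum_{b\in\mathcal B}w_b\big(|\Delta(y_b,u_b)|-8L\delta\big)_+^2 .\tag{3.2}
$$

*Step 2: visits to cells with a large residual.* Let $\mathcal E$ be the family of all unions of sets $B\times\{u\}$ with $B\in\mathcal P_J$. Let $\hat E\in\mathcal E$ be the union of those sets on which $\sup|\Delta|>11L\delta$. Since $\Delta(\cdot,u)$ is $2L$-Lipschitz, $|\Delta|>9L\delta$ throughout $\hat E$. On $\Omega_0$, the full buckets of level at least $J$ contained in $\hat E$ therefore have total capacity at most $\Xi/(L\delta)^2$.

Consider the transitions with $(X_n,U_n)\in\hat E$. At most $C\delta^{-d-2}$ of them are placed at levels $0,\dots,J$, as this bounds the total capacity of those levels. If one is placed at level $j+1>J$, its parent bucket $b$ at level $j$ is full and contained in $\hat E$. The children of $b$ have total capacity at most $4Kw_b$. On $\Omega_0$, the number of these transitions is thus at most $C\delta^{-d-2}+4K\Xi/(L\delta)^2$. Using (3.2) and $N\,\mathbb P(\Omega_0^c)\le N|\mathbb U|(1-1/A)^N\le C$, we get
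$$\mathbb E\sum_{n<N}\mathbf 1_{\hat E}(X_n,U_n)\le C\delta^{-d-2}.\tag{3.3}$$

*Step 3: from visits to conditional probabilities.* For a fixed $E\in\mathcal E$, put
$$I_n=\mathbf 1_E(X_n,U_n),\qquad\bar I_n=\mathbb E[I_n|H_{n-s}],\qquad D_E=\sum_{n=s}^{N-1}\big(\bar I_n/2-I_n\big).$$
We have $\mathbb E[e^{-I_n}|H_{n-s}]=1-(1-e^{-1})\bar I_n\le e^{-\bar I_n/2}$, and $I_{n-s-1}$ is a function of $H_{n-s}$. Hence the part of $D_E$ indexed by one residue class modulo $s+1$ has exponential moment at most one. By convexity, $\mathbb E\exp(D_E/(s+1))\le1$. Jensen's inequality then gives
$$\mathbb E\max_{E\in\mathcal E}D_E\le(s+1)\log|\mathcal E|\le C(s+1)\delta^{-d}.$$
By Assumption 1.3, $\mu_n$ assigns mass at most $A\bar I_n$ to the projection of $E$ onto $\mathbb X$. The projection of $\hat E$ contains $\{\hat R>11L\delta\}$. Together with (3.3), this yields
$$\mathbb E\sum_{n=s}^{N-1}\mu_n(\hat R>11L\delta)\le C\big(\delta^{-d-2}+s\delta^{-d}\big).$$

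*Step 4: integration.* Given $v\in(0,3L]$, choose $J$ with $11L\delta\le v<22L\delta$. Then $\mathbb E\sum_n\mu_n(\hat R>v)\le C(v^{-d-2}+sv^{-d})$. By (3.1), it remains to integrate over $v\in[\epsilon,3L]$. ∎

### 3.3. Sample Complexity Bounds

Let $k\ge0$ be the integer defined by
$$(A\alpha^{-p})^k\le N<(A\alpha^{-p})^{k+1}.\tag{3.4}$$
Since $2^k\le N$, we have $k\le N/2$. Since $A\alpha^{-p}=\alpha^{-(p+\theta)}$, we also have
$$\alpha^k\asymp N^{-1/(p+\theta)},\qquad C^{-1}\alpha^k\le(A^k/N)^{1/p}\le\alpha^k.\tag{3.5}$$

**Theorem 3.1 (Discounted cost).** *Under i.i.d. exploration, with $C$ depending also on $\beta$,*
$$
\mathbb E\,\mathcal L_\beta(\hat\gamma_{N,\beta})\le
\begin{cases}CN^{-r_\beta},&A\beta^{p}\ne1,\\ CN^{-1/p}\log N,&A\beta^{p}=1.\end{cases}
$$

*Proof.* Take $s=\lceil\log N/\log(1/\alpha)\rceil$. The loss is bounded, so we may assume that $N$ is large enough for $s\le N/2$. By contraction, $\mathcal W_1(\mu_n,\pi)\le\alpha^s\le1/N$. Lemma 3.3 and (3.1) give
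$$
\mathbb E\,\pi\big((\hat R-\epsilon)_+\big)\le\frac{C(1+\epsilon\log N)}{N\epsilon^{p-1}},\qquad0<\epsilon\le1.\tag{3.6}
$$
Apply Theorem 2.1 with $\epsilon_t=(A^t/N)^{1/p}$ for $t\le k$. By (3.5), $\epsilon_t\log N\le C$ and $\alpha^k\le C\epsilon_k$. Hence $\mathbb E\Gamma_t\le C\epsilon_t$, and
$$\mathbb E\,\mathcal L_\beta(\hat\gamma_{N,\beta})\le CN^{-1/p}\sum_{t=0}^k\big(\beta A^{1/p}\big)^t .$$
The sum is bounded if $A\beta^p<1$ and equals $k+1$ if $A\beta^p=1$. If $A\beta^p>1$, the right side is at most $C\beta^k\epsilon_k\le C(\alpha\beta)^k\le CN^{-r_\beta}$. ∎

**Theorem 3.2 (Average cost).** *Under any exploration policy satisfying Assumption 1.3,*
$$\mathbb E\,\mathcal L_\infty(\hat\gamma_{N,\infty})\le CN^{-1/(d+2+\theta)}.$$

*Proof.* Let $\beta=1-1/N$ and $g=v_0/N$. Then
$$c(\cdot,u)+\mathcal T_u\hat V-g-\hat Q(\cdot,u)=\Delta(\cdot,u)+N^{-1}\mathcal T_u(\hat V-v_0).$$
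Thus Theorem 2.2 applies with $R=\hat R+L/N$. Take $s=k$. For every realization of the data, each $\mu_n$ is an admissible choice of $\mu$ in that theorem. Use the threshold $\alpha^k+L/N$ and average over $n$ to obtain
$$
\mathcal L_\infty(\hat\gamma_{N,\infty})\le\frac{2L}N+(2+4L)\alpha^k+\frac{2A^k}{N-k}\sum_{n=k}^{N-1}\mu_n\big((\hat R-\alpha^k)_+\big).
$$
Since $k\alpha^k\le C$, Lemma 3.3 bounds the expectation of the last term by $CA^k\alpha^{-k(p-1)}/N\le C\alpha^k$. The result follows from (3.5). ∎

The condition $\alpha<1$ cannot be dropped from Theorem 3.2. For $\mathcal T(\cdot|x,u)=\delta_x$, the trajectory reveals the costs at only one state.

**Corollary 3.1 (Uniform coverage).** *Suppose that exploration is i.i.d. and that, for some $\kappa>0$, every ball of radius $r\le1$ has $\pi$-mass at least $\kappa r^d$. Then the expectations of $\|J_\beta(\hat\gamma_{N,\beta})-J^*_\beta\|_\infty$ and $\mathcal L_\infty(\hat\gamma_{N,\infty})$ are both $O(N^{-1/(2d+2)})$.*

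*Proof.* If $\|\hat R\|_\infty>2\epsilon$, then $\hat R-\epsilon\ge\|\hat R\|_\infty/4$ on a ball of radius $\epsilon/(4L)$. Hence
$$\|\hat R\|_\infty\le2\epsilon+C\kappa^{-1}\epsilon^{-d}\pi\big((\hat R-\epsilon)_+\big).$$
Take $\epsilon=N^{-1/(2d+2)}$ and apply (3.6), whose constant does not depend on $\beta$. By (2.1), the two losses are at most $2\|\hat R\|_\infty/(1-\beta)$ and $2\|\hat R\|_\infty+2L/N$, respectively. ∎

## 4. Minimax Lower Bounds

Let $\mathbb X=[0,1]^d$ with the supremum norm, where $d\ge1$ is an integer. A *learner* is any possibly randomized map from the data to randomized stationary policies. In this section, $c_0>0$ denotes constants independent of $N$ and of the learner.

**Theorem 4.1.** *Fix $\alpha,\beta\in(0,1)$ and an i.i.d. exploration law $\phi$ with $\min_u\phi(u)=1/A$. For every $N\ge2$ and every learner $\hat\gamma$,*
$$
\sup\mathbb E\,\mathcal L_\beta(\hat\gamma)\ge c_0N^{-r_\beta},\qquad
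\sup\mathbb E\,\mathcal L_\infty(\hat\gamma)\ge c_0\frac{N^{-1/(d+2+\theta)}}{\log N},
$$
*where the suprema are over initial laws and models satisfying Assumption 1.2. The bounds hold even if the cost function is known.*

### 4.1. A Family of Contractive Locks

The construction hides one bit at each point of a fine grid. To land on the grid, the controller must first repeat one action $m$ times. Otherwise it lands on a slightly shifted grid, where nothing can be learned.

Label two of the actions $1$ and $2$. Fix an integer $m\ge1$ and $0<\eta\le(1-\alpha)\alpha^m/16$, so that $\eta\le1/64$. Let $\iota(x)=(1-x_1,x_2,\dots,x_d)$, and let $\bar x$ be whichever of $x,\iota(x)$ has first coordinate at most $1/2$. The map $x\mapsto\bar x$ is $1$-Lipschitz. Put $a_j=\alpha^j/16$, $a_\infty=0$, and
$$
\tau(x)=\min\{\bar x_1,a_0\},\qquad
\zeta(x)=\min\{\eta,\ \alpha(a_{m-1}-\tau(x))_+\}.
$$
The grid $G=2\eta\mathbb Z^d\cap\big([\tfrac3{16},\tfrac14]\times[0,1]^{d-1}\big)$ has at least $(64\eta)^{-d}$ points. For $\sigma\in\{1,2\}^G$, define
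$$\psi_\sigma(x,u)=\alpha\max_{z\in G}\ \mathbf 1\{u=\sigma_z\}\,(\eta-\|\bar x-z\|_\infty)_+ .$$

To sample from $\mathcal T^\sigma(\cdot|x,u)$, draw $Z$ uniformly from $G$ and set
$$
\xi=\begin{cases}\alpha\tau(x)\,\mathbf e_1,&u=1,\\ Z-(\eta-\zeta(x))\,\mathbf e_1,&u\ne1,\end{cases}
$$
where $\mathbf e_1$ is the first unit vector. The next state is $\iota(\xi)$ with probability $\frac12+\psi_\sigma(x,u)$, and $\xi$ otherwise. The cost is $c(x,u)=\min\{\frac12,(\frac34-x_1)_+\}$, and the initial state is $a_0\mathbf e_1$.

**Lemma 4.1.** *Each model $(c,\mathcal T^\sigma)$ satisfies Assumption 1.2.*

*Proof.* The condition on $c$ is clear. Using the same $Z$ and optimally coupled reflections gives
$$
\mathcal W_1\big(\mathcal T^\sigma(\cdot|x,u),\mathcal T^\sigma(\cdot|x',u)\big)\le\alpha|\tau(x)-\tau(x')|+|\psi_\sigma(x,u)-\psi_\sigma(x',u)|.
$$
The function $\psi_\sigma(\cdot,u)$ is $\alpha$-Lipschitz and vanishes where $\bar x_1\le a_0$. Assume $\bar x_1\le\bar x_1'$. If $\bar x_1\ge a_0$, the first term vanishes and the claim follows. Otherwise $\psi_\sigma(x,u)=0$, and the right side is at most
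$$\alpha(\min\{\bar x_1',a_0\}-\bar x_1)+\alpha(\bar x'_1-a_0)_+=\alpha(\bar x_1'-\bar x_1).\qquad∎$$

Call $x$ a *target* if $\bar x\in G$, a *decoy* if $\bar x\in G-\eta\mathbf e_1$, and a *clock state of depth* $j\in\{0,1,\dots,\infty\}$ if $\bar x=a_j\mathbf e_1$. Targets and decoys have depth $0$. These states form a closed invariant set $\mathbb X_0$, which therefore carries $\pi$. On $\mathbb X_0$ the model behaves as follows.

- Action $1$ leads from depth $j$ to a clock state of depth $j+1$.
- Any other action leads to a decoy if the depth is less than $m$. Otherwise it leads to a target, uniformly distributed over all $2|G|$ targets.
- The function $\psi_\sigma(x,u)$ equals $\alpha\eta$ if $x$ is a target and $u=\sigma_{\bar x}$, and it vanishes otherwise.

For a stationary policy $\gamma$, let $\ell(\gamma,\sigma)$ be the probability that it chooses $u\ne\sigma_{\bar x}$ at a uniformly distributed target $x$.

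**Lemma 4.2.** *In the model $(c,\mathcal T^\sigma)$, with $\ell=\ell(\gamma,\sigma)$,*
$$\mathcal L_\beta(\gamma)\ge\frac{\alpha\beta^{m+2}\eta}{8}\,\ell,\qquad\mathcal L_\infty(\gamma)\ge\frac{\alpha\eta}{4(m+2)}\,\ell .$$

*Proof.* The expected cost at time $t+1$, given $(X_t,U_t)$, is $\frac14-\frac12\psi_\sigma(X_t,U_t)$. Thus we may count a unit reward for each correct action at a target. Differences in cost equal differences in reward multiplied by $\alpha\beta\eta/2$, where $\beta=1$ stands for the average cost.

Let $\gamma_\sigma$ play $\sigma_{\bar x}$ at targets, action $2$ at depths at least $m$, and action $1$ elsewhere. Under any stationary policy, arrivals at targets are renewal times. Starting from a uniform target, let $D\le\infty$ be the time of the next arrival, and put $\Lambda(\gamma)=\mathbb E^\gamma\sum_{t<D}\beta^t$. Then
$$D\ge m+1+\mathbf 1\{U_0\ne1\},$$
with equality under $\gamma_\sigma$. The first actions of $\gamma$ and $\gamma_\sigma$ differ with probability $\ell$, so $\Lambda(\gamma)\ge\Lambda(\gamma_\sigma)-\ell\beta^{m+1}$. Since $\Lambda(\gamma_\sigma)\ge2\beta^{m+1}$, it follows that
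$$
\frac{1-\ell}{\Lambda(\gamma)}\le\frac{1-\ell}{(1-\ell/2)\Lambda(\gamma_\sigma)}\le\frac{1-\ell/2}{\Lambda(\gamma_\sigma)}.\tag{4.1}
$$

For $\beta<1$, the discounted reward from a uniform target is $W(\gamma)=(1-\ell)/((1-\beta)\Lambda(\gamma))$. By (4.1), $W(\gamma)\le(1-\ell/2)W(\gamma_\sigma)$, and clearly $W(\gamma_\sigma)\ge1$. From a non-target in $\mathbb X_0$, the policy $\gamma_\sigma$ reaches a target at a deterministic time at most $m+1$, and no policy arrives earlier. The loss in reward from such a state is therefore at least $\beta^{m+1}\ell/2$. Two targets never occur in succession, so non-targets have $\pi$-mass at least $1/2$. This proves the first bound.

For $\beta=1$, the elementary renewal theorem bounds the average reward of $\gamma$ from $a_0\mathbf e_1$ by $(1-\ell)/\Lambda(\gamma)$, read as zero if $\Lambda(\gamma)=\infty$. The average reward of $\gamma_\sigma$ is $1/\Lambda(\gamma_\sigma)\ge1/(m+2)$. The second bound follows from (4.1). ∎

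### 4.2. Proof of Theorem 4.1

**Lemma 4.3.** *Fix any exploration policy. Suppose that, for every $\sigma$, the expected number of targets among $X_0,\dots,X_{N-1}$ is at most $n_*$, and that $n_*\eta^{p}\le64^{-d}/10$. Then every learner satisfies $\max_\sigma\mathbb E_\sigma\ell(\hat\gamma,\sigma)\ge1/4$.*

*Proof.* Let $\sigma,\sigma'$ differ only at $z$. On $\mathbb X_0$, the two kernels differ only where $\bar x=z$, and only through reflection probabilities $\rho,\rho'\in\{\frac12,\frac12+\alpha\eta\}$. The one-step Kullback–Leibler divergence there is at most $(\rho-\rho')^2/(\rho'(1-\rho'))\le5\eta^2$. Arrivals at targets are uniform, so the expected number of visits to $\{\bar x=z\}$ is at most $n_*/|G|$.

By the chain rule, the divergence between the two laws of the data is at most $5\eta^2n_*(64\eta)^d\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

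Write $\ell=|G|^{-1}\sum_z\ell_z$, where $\ell_z\in[0,1]$ is the error probability given $\bar x=z$. Since $\ell_z(\gamma,\sigma)+\ell_z(\gamma,\sigma')\ge1$ for all $\gamma$,
$$\mathbb E_\sigma\ell_z(\hat\gamma,\sigma)+\mathbb E_{\sigma'}\ell_z(\hat\gamma,\sigma')\ge\tfrac12 .$$
Averaging over $z$ and $\sigma$ completes the proof. ∎

*Proof of Theorem 4.1.* Let action $1$ be a least likely action. A target at time $n$ requires $U_{n-m-1}=\dots=U_{n-2}=1$, so we may take $n_*=NA^{-m}$. Put $c_1=\min\{(1-\alpha)/16,\ (64^{-d}/10)^{1/p}\}$.

First take $m=k+1$, with $k$ as in (3.4), and $\eta=c_1\alpha^m$. Then $n_*\eta^p\le c_1^p$. Lemmas 4.2 and 4.3 give
$$\sup\mathbb E\,\mathcal L_\beta(\hat\gamma)\ge c_0(\alpha\beta)^k,\qquad\sup\mathbb E\,\mathcal L_\infty(\hat\gamma)\ge\frac{c_0\alpha^k}{k+3}.$$
By (3.5), this proves the average-cost claim. Next take $m=1$ and $\eta=c_1\alpha N^{-1/p}$, which gives $\sup\mathbb E\,\mathcal L_\beta(\hat\gamma)\ge c_0N^{-1/p}$. Finally, $\max\{(\alpha\beta)^k,N^{-1/p}\}\ge N^{-r_\beta}$ by (3.4). ∎

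**Remark 4.1.** Slow mixing plays no role in this bound. Three consecutive actions other than $1$ send every state to the uniform law on decoys. Hence $\mathcal T_\phi^3$ satisfies a Doeblin condition with constant $1/8$, uniformly in $m$, $\eta$, and $\sigma$.

### 4.3. Other Passive Exploration Schemes

**Corollary 4.1.** *The average-cost bound of Theorem 4.1, with $A=|\mathbb U|$, also holds in the following settings.*

**(a).** *The state space is $[0,1]^d$, and exploration follows any fixed stationary policy $\phi(u|x)$.*

**(b).** *The state space is $[0,1]^d\times\mathbb U$ with the metric $\max\{\alpha\|x-x'\|_\infty,\mathbf 1\{i\ne i'\}\}$, and exploration follows any possibly random action sequence chosen in advance.*

*Proof.* (a) Take $m=k+1$. Let $\phi_j(u)$ be the average of $\phi(u|\cdot)$ over the two clock states of depth $j$. The AM–GM inequality gives $\prod_u\phi_j(u)\le|\mathbb U|^{-|\mathbb U|}$. Hence some action satisfies $\prod_{j=2}^{m-1}\phi_j(u)\le|\mathbb U|^{2-m}$, and we label it $1$.

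Each target visit is preceded by its own passage from depth $1$ to depth $m$. Clock states of depth at least $2$ are entered with a fair reflection. We may therefore take $n_*=N|\mathbb U|^{2-m}$, and the preceding proof applies with $c_1$ replaced by $c_1/|\mathbb U|$.

(b) Identify $\mathbb U$ with a cyclic group. Given a model on the cube, define
$$\mathcal T'(\cdot|(x,i),u)=\mathcal T(\cdot|x,u+i)\otimes\mathrm{Unif}(\mathbb U),\qquad c'((x,i),u)=\alpha\,c(x,u+i).$$
For $i=i'$, Assumption 1.2 is inherited. For $i\ne i'$, it holds because the states are at distance one, while any two transition laws are within distance $\alpha$.

Start the second coordinate $i_n$ from the uniform law. Given the action sequence, the effective actions $U_n+i_n$ are i.i.d. uniform. The data are thus a uniformly explored trajectory on the cube together with independent randomness. A stationary policy on the product acts as a randomized stationary policy on the cube, and every policy on the cube can be implemented on the product. The loss on the product is therefore at least $\alpha$ times the loss of the induced policy, and Theorem 4.1 applies. ∎

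Both spaces satisfy Assumption 1.1. By Theorem 3.2, uniform random actions attain the best exponent within each of these classes of exploration.

## 5. Concluding Remarks

Under a Wasserstein contraction, one trajectory of random actions suffices to learn a near-optimal policy at a polynomial rate. For the average cost, the absence of coverage acts as $\theta$ additional dimensions. With two equally likely actions and $\alpha=1/2$, for example, it adds exactly one. Discounting removes this penalty from the exponent if and only if $A\beta^{d+2}\le1$.

We have not closed the factor $\log N$ for the average cost or at the critical discount factor. The lower bounds also do not cover exploration that adapts to past observations. It would be interesting to determine whether such exploration can remove $\theta$ without resets.

## Appendix A. Proof of Lemma 3.2

*The net.* We use the classical multiscale encoding [17]. To $h\in\mathcal H$, associate the integers $\lfloor2^jh(y_B)/L\rfloor$ for $B\in\mathcal P_j$ and $j\le J$. The integer at level zero is $0$ or $1$. If a cell carries the integer $i$, the Lipschitz condition forces each of its children to carry one of the six integers $2i-2,\dots,2i+3$. Two functions with the same code differ by at most $L\delta$ at the level-$J$ representatives, and hence by at most $3L\delta$ everywhere. Choosing one function for each code that occurs gives a net with
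$$\log|\mathcal H_J|\le(\log6)\sum_{j\le J}|\mathcal P_j|\le C\delta^{-d}.\tag{A.1}$$

*A fixed function.* Fix $h\in\mathcal H$ and put $Z_b=2S_b(h)/(L\sqrt{w_b})$. The bucket receiving transition $n$ is determined by $(H_n,U_n)$. Given these variables, $h(X_{n+1})-\mathcal T_{U_n}h(X_n)$ is centered and lies in an interval of length $L$. Bucket $b$ receives at most $w_b$ transitions. Hoeffding's lemma and the resulting exponential supermartingale therefore give
$$\mathbb E\exp\Big(\sum_{b\in I}\lambda_bZ_b\Big)\le\exp\Big(\tfrac12\sum_{b\in I}\lambda_b^2\Big)$$
for every deterministic finite set $I$ of buckets and every $\lambda\in\mathbb R^I$. Integrating over independent Gaussian $\lambda_b$ of mean zero and variance $1/2$ yields
$$\mathbb E\exp\Big(\tfrac14\sum_{b\in I}Z_b^2\Big)\le2^{|I|/2}.\tag{A.2}$$

Let $\Sigma(h)$ be the sum in the statement of the lemma. Then
$$\frac{\Sigma(h)}{L^2}=\frac14\sum_b\big(|Z_b|-2\delta\sqrt{w_b}\big)_+^2\le\sum_b\Big(\frac{Z_b^2}4-\delta^2w_b\Big)_+ .$$
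Only finitely many terms are positive. Summing over all possible sets $I$ of positive terms and applying (A.2), we obtain
$$
\mathbb E\,e^{\Sigma(h)/L^2}\le\sum_{I}\prod_{b\in I}\sqrt2\,e^{-\delta^2w_b}
\le\exp\Big(\sqrt2\,|\mathbb U|K\sum_{j\ge0}2^{jd}e^{-4^{j-J}}\Big)\le e^{C\delta^{-d}} .
$$

*The maximum.* By Jensen's inequality and (A.1),
$$\mathbb E\max_{h\in\mathcal H_J}\Sigma(h)\le L^2\log\sum_{h\in\mathcal H_J}\mathbb E\,e^{\Sigma(h)/L^2}\le C\delta^{-d}.\qquad∎$$
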